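# How Much Inference Does Control Need? A Universal Regret–Inference Law for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Güçlü and Bose showed that on smooth, strongly convex action sets, regret confines the growth of the design matrix of a linear bandit from both sides. We find the form of this law that holds on every convex body around the origin, and we prove that it is sharp. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the design matrix after $T$ rounds. Let $\mathcal I_k^k$ be the average, over parameters in the unit ball, of $\mathbb E\lambda_2\cdots\mathbb E\lambda_{k+1}$. Every policy with worst-case regret at most $R\in[\sqrt T,T]$ satisfies
$$T/R\lesssim\mathcal I_k\lesssim R\log(2T/R),\qquad k=1,\dots,n-1,$$
with no assumption on smoothness or curvature. We give an algorithm that attains the lower bound on every body. The upper bound is attained on the cube. The law follows from a local description of the least design matrix compatible with a given regret: up to logarithms and a rank-one term, it is the Hessian of the log-Laplace transform of the action set. In dimension at least three, we show that the familiar law for the minimum eigenvalue holds exactly when the body has positive affine surface area. Under Bayesian regret, the sharp universal law involves the square of the inference quality.

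## 1. Introduction

In a linear bandit, an agent picks an action $a_t$ from a compact set $\mathcal A\subset\mathbb R^n$ at each time $t$ and observes $Y_t=\theta^\top a_t+\varepsilon_t$. The parameter $\theta$ is unknown and lies in the Euclidean unit ball $B$. Let $K$ be the convex hull of $\mathcal A$, and let $h(\theta):=\max_{a\in K}\theta^\top a$. The gap of an action and the cumulative regret are
$$r_\theta(a):=h(\theta)-\theta^\top a,\qquad \mathscr R_\theta(T):=\sum_{t=1}^T r_\theta(a_t)=T\,r_\theta(\bar a),$$
where $\bar a$ is the average action. What the agent learns about $\theta$ is recorded in the design matrix
$$V_T:=I+\sum_{t=1}^Ta_ta_t^\top,$$
which defines the confidence ellipsoid of regularized least squares (Abbasi-Yadkori et al., 2011). Exploitation alone makes its top eigenvalue of order $T$. The other eigenvalues measure inference beyond the reward of the action being exploited.

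Güçlü and Bose (2024) measure inference quality by the minimum eigenvalue of the expected design matrix. They obtain
$$\text{Inference}\lesssim\text{Regret},\qquad \text{Regret}\times\text{Inference}\gtrsim T,\tag{1}$$
the second on average over a prior. They conclude that a regret-optimal policy must infer at the rate $\sqrt T$. Their analysis needs a strongly convex action set and a differentiable, nondegenerate optimal-action map. They note that crude inference suffices on the square, and they argue that similar behavior on $L^p$ balls is transient. This leaves open whether (1) is a feature of curvature or of linear bandits as such.

Other results on the growth of $V_T$ also depend on special geometry. Banerjee et al. (2023) prove a $\sqrt T$ lower bound on surfaces with locally constant Hessian, whereas finite action sets force only logarithmic growth at a fixed parameter (Lattimore and Szepesvári, 2017). Particular algorithms are analyzed on the ball or sphere by Fan et al. (2025) and Güçlü et al. (2026), and on smooth strongly convex sets by Ben Yahmed et al. (2026). Simchi-Levi and Wang (2023) and Ma et al. (2026) study the regret needed for a prescribed inferential accuracy, which corresponds to the first inequality in (1). To our knowledge, no earlier work identifies the least inference compatible with a given regret on a general convex body.

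We show that both inequalities hold on every convex body around the origin, the first up to a logarithm, when inference is measured by products of eigenvalues and regret is worst-case. Consider $k=1$ and regret of order $\sqrt T$. On a disc, the second eigenvalue must be of order $\sqrt T$ at typical parameters. On a square, it can be polylogarithmic at typical parameters, but it must be of order $T$ on a set of measure $T^{-1/2}$. The two averages agree. They agree for all bodies because the required information is the Jacobian of a map onto a dilate of $K$. Curvature determines at which parameters inference is needed, while the total is fixed by a volume.

### 1.1 Summary of Contributions

- *A universal law.* We prove sharp two-sided bounds on inference in terms of regret, for every policy and every convex body around the origin.
- *The least design matrix.* We identify a matrix that every low-regret policy must dominate, and we give an algorithm that matches it.
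- *Fisher information and Bayesian regret.* For the expected design matrix, any policy with a small enough average regret must reach the rate $\sqrt T$. For Bayesian regret, the universal law is $\text{Regret}\times\text{Inference}^2\gtrsim T$.
- *When low-cost control is real.* We characterize the bodies on which the minimum eigenvalue obeys the second inequality in (1).

### 1.2 Paper Organization

Section 2 presents the algorithm and Section 3 the results. Section 4 develops the geometry, and Section 5 analyzes the algorithm. Sections 6 and 7 prove the universal upper and lower bounds. Section 8 treats the minimum eigenvalue, the cube and the $L^p$ balls. Section 9 concludes.

## 2. The Algorithm

**Assumption 1 (Action Set).** $n\ge2$, $\mathcal A$ is compact, and $\kappa^{-1}B\subset K\subset B$ for some $\kappa\ge1$.

**Assumption 2 (Noise Process).** The $\varepsilon_t$ are i.i.d. and satisfy $\mathbb Ee^{s\varepsilon_t}\le e^{\sigma^2s^2/2}$ for all $s$. They have a positive density $p$ for which $\log p(x)+\beta x^2/2$ is convex.

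The action set may be finite or infinite, and it need not be convex. The noise may be Gaussian, or Gaussian plus any independent centered subgaussian variable. Both assumptions are in force unless stated otherwise.

The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $n,\kappa,\sigma,\beta$. For matrices, these relations refer to the positive semidefinite order. We write $\|v\|_M^2:=v^\top Mv$. We fix a measurable maximizer $a^\star(\theta)$ that is an extreme point of $K$, and hence lies in $\mathcal A$.

For a tolerance $\eta>0$, define the *gap norm*
$$N_{\theta,\eta}(v):=\max_{a,b\in\mathcal A}\frac{v^\top(a-b)}{r_\theta(a)+r_\theta(b)+2\eta}.$$
The maximum is unchanged if $a,b$ range over $K$. Also define
$$D_\theta(v):=h(\theta+v)+h(\theta-v)-2h(\theta)=\max_{a,b\in\mathcal A}\big[v^\top(a-b)-r_\theta(a)-r_\theta(b)\big].$$
Then
$$N_{\theta,\eta}(v)-1\ \text{ and }\ D_\theta(v)-2\eta\ \text{ have the same sign},\tag{2}$$
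and every $a\in K$ satisfies
$$r_{\theta+v}(a)+r_{\theta-v}(a)=D_\theta(v)+2r_\theta(a)\ge D_\theta(v).\tag{3}$$
Thus, when $v$ has gap norm above one, no action is $\eta$-optimal for both $\theta+v$ and $\theta-v$. The algorithm learns $\theta$ to constant accuracy in this norm and then stops exploring.

We use the theorem of Kiefer and Wolfowitz (1960). Every compact spanning set $\mathcal X\subset\mathbb R^n$ carries a probability measure $\mu$, supported on at most $n^2$ points, such that $\|x\|^2_{M^{-1}}\le n$ for all $x\in\mathcal X$, where $M=\sum_x\mu(x)xx^\top$. Such a $\mu$ is called a G-optimal design.

**Algorithm 1.** The input is $\eta\in(0,1]$. Put $\eta_j:=2^j\eta$, let $J$ be the least index with $\eta_J\ge32$, and set $\hat\theta_J:=0$. Write
$$b_j:=a^\star(\hat\theta_j),\qquad g_j(a):=r_{\hat\theta_j}(a)+\eta_j,\qquad N_j:=N_{\hat\theta_j,\eta_j}.$$
For $j=J,J-1,\dots,1$, perform the following stage.

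1. Find a G-optimal design $\mu_j$ for the vectors $x_a:=(a-b_j)/g_j(a)$, $a\in\mathcal A$.
2. For each $a$ in its support, play the pair of actions $(a,b_j)$ exactly $\lceil C_0\,j\,\mu_j(a)/g_j(a)^2\rceil$ times.
3. Let $\tilde\theta_j$ be the least squares estimate obtained by regressing the reward differences of these pairs on the vectors $a-b_j$.
4. If $N_j(\tilde\theta_j-\hat\theta_j)\le1/16$, set $\hat\theta_{j-1}:=\tilde\theta_j$. Otherwise set $\hat\theta_{j-1}:=\hat\theta_j$.

Play $b_0$ in all remaining rounds.

The constant $C_0=C_0(n,\sigma)$ is fixed in Section 5. Gap-weighted designs appear in Wagenmaker et al. (2021). Lowering the confidence level in later stages is the device of Auer and Ortner (2010), which Wang (2026) uses to remove logarithms from minimax linear bandit regret.

## 3. Theoretical Results

Let $\varrho$ be the uniform distribution on $B$. Let $\Pi(R)$ be the set of possibly randomized policies with $\mathbb E_\theta\mathscr R_\theta(T)\le R$ for all $\theta\in B$. Eigenvalues are listed in decreasing order. For $1\le k\le n-1$, define the *inference quality of order $k$* by
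$$\mathcal I_k:=\Big(\int\prod_{i=2}^{k+1}\mathbb E_\theta\lambda_i(V_T)\,d\varrho(\theta)\Big)^{1/k}.$$
Define $\bar{\mathcal I}_k$ in the same way with $\lambda_i(\mathbb E_\theta V_T)$ in place of $\mathbb E_\theta\lambda_i(V_T)$. For $n=2$, $\bar{\mathcal I}_1$ is the quantity of Güçlü and Bose.

**Theorem 1.** *Let $\sqrt T\le R\le T$.*

*(a) Every policy in $\Pi(R)$ satisfies, for all $1\le k\le n-1$,*
$$\frac TR\ \lesssim\ \mathcal I_k\ \lesssim\ R\log\frac{2T}R.$$

*(b) If $R\ge C\sqrt T$, then Algorithm 1 with a suitable $\eta\asymp R/T$ lies in $\Pi(R)$ and has $\mathcal I_k\asymp T/R$ for all $k$. Another policy in $\Pi(R)$ has $\mathcal I_k\gtrsim R$ for all $k$.*

In particular, every policy with worst-case regret $\tilde O(\sqrt T)$ has $\mathcal I_k=\tilde\Theta(\sqrt T)$ on every body. This includes the optimistic algorithm of Abbasi-Yadkori et al. (2011), even on polytopes.

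The central object in the proof is the log-Laplace transform of $K$:
$$\varphi_\eta(\theta):=\log\int_Ke^{\theta^\top a/\eta}\,da,\qquad Q_\eta:=\nabla^2\varphi_\eta,\qquad G_\eta:=I+Q_\eta.$$
The remaining results are as follows, with $\eta\asymp R/T$.

- Algorithm 1 has $\mathbb E_\theta\lambda_{i+1}(V_T)\lesssim\log^2(2/\eta)\,\lambda_i(G_\eta(\theta))$ at every $\theta$ (Theorem 5). The logarithms disappear from $\mathcal I_k$.
- Every policy in $\Pi(R)$ has $V_T\gtrsim G_\eta(\theta)$ with probability close to one, on average over a small ellipsoid around any given parameter of norm at most $3/4$ (Theorem 8).
- Every policy in $\Pi(cT)$ has $\bar{\mathcal I}_k\gtrsim\sqrt T$, for any noise with finite Fisher information (Theorem 10).
- Every policy has Bayesian regret $\gtrsim T/\mathcal I_1^2$, and polytopes attain this bound (Theorem 11).
- For $n\ge3$, the mean minimum eigenvalue is forced to reach the order $T/R$ exactly when $K$ has positive affine surface area (Theorem 12).

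## 4. Geometric Properties of the Action Set

Lemma 2 shows that the gap norm varies slowly. Lemma 3 identifies it with $Q_\eta$, and Lemma 4 integrates $Q_\eta$.

Computing volumes through the gradient of a log-Laplace transform goes back to Gromov (1990) and Klartag (2006). Comparisons like Lemma 3 underlie the entropic barrier of Bubeck and Eldan (2015). The unit ball of the gap norm is an analogue of the Macbeath regions used in polytope approximation (Arya et al., 2012).

**Lemma 2.** *If $N_{\theta,\eta}(v)\le1/16$, then for all $a\in K$,*
$$\tfrac78\,(r_\theta(a)+\eta)\le r_{\theta+v}(a)+\eta\le\tfrac54\,(r_\theta(a)+\eta).$$

*Proof.* Let $a_0=a^\star(\theta)$. Then $r_{\theta+v}(a)=r_\theta(a)-v^\top(a-a_0)+\ell$, where $\ell=\max_b[v^\top(b-a_0)-r_\theta(b)]$. By hypothesis, $|v^\top(a-a_0)|\le(r_\theta(a)+\eta)/8$ for all $a$. This also gives $0\le\ell\le\eta/8$, and both bounds follow. ∎

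Let $\nu$ be the probability measure on $K$ with density proportional to $e^{-r_\theta(a)/\eta}$. Its mean is $m=\eta\nabla\varphi_\eta(\theta)\in K$, and its covariance is $\eta^2Q_\eta(\theta)$. Hence
$$\|\nabla\varphi_\eta\|\le1/\eta,\qquad Q_\eta\preceq\eta^{-2}I.\tag{4}$$

**Lemma 3.** *For all $\theta$, $\eta$ and $v$, we have $r_\theta(m)\le2n\eta$ and*
$$\frac1{4n}N_{\theta,\eta}(v)\le\|v\|_{Q_\eta(\theta)}\le C\,N_{\theta,\eta}(v).$$

*Proof.* The map $x\mapsto(x+a^\star(\theta))/2$ sends $K$ into itself and halves $r_\theta$. Changing variables gives $\mathbb E_\nu e^{r_\theta/(2\eta)}\le2^n$. Therefore $r_\theta(m)=\mathbb E_\nu r_\theta\le2n\eta$ and $\mathbb E_\nu r_\theta^2\lesssim\eta^2$. The upper bound follows from
$$\eta^2\|v\|_{Q_\eta}^2\le\mathbb E_\nu\big(v^\top(x-a^\star(\theta))\big)^2\le N_{\theta,\eta}(v)^2\,\mathbb E_\nu(r_\theta+2\eta)^2.$$

For the lower bound, fix $a\in K$ and put $t=\eta/(r_\theta(a)+n\eta)\le1/n$. The image of $\nu$ under $x\mapsto(1-t)x+ta$ has mean $m+t(a-m)$. Its density with respect to $\nu$ is at most $(1-t)^{-n}e^{t\,r_\theta(a)/\eta}\le4e$. By Cauchy–Schwarz, $t\,|v^\top(a-m)|\le\sqrt{4e}\,\eta\|v\|_{Q_\eta}$, so
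$$|v^\top(a-m)|\le4\,(r_\theta(a)+n\eta)\,\|v\|_{Q_\eta}.$$
Apply this to $a$ and to $b$, and add. ∎

These lemmas and the definition of the gap norm give four comparisons. The last one uses $N_{\theta,\eta}(\theta)\le1$.
$$\begin{aligned}
&G_\eta(\theta+v)\asymp G_\eta(\theta)&&\text{if }N_{\theta,\eta}(v)\le1/16,\\
&G_{\eta'}(\theta)\lesssim G_\eta(\theta)\lesssim(\eta'/\eta)^2G_{\eta'}(\theta)&&\text{if }\eta'\ge\eta,\\
&G_\eta(\theta)\lesssim G_\eta(s\theta)\lesssim s^{-2}G_\eta(\theta)&&\text{if }0<s\le1,\\
&\|\theta\|_{G_\eta(\theta)}\lesssim1&&\text{if }\theta\in B.
\end{aligned}\tag{5}$$

Let $U:=\{\theta:1/4\le\|\theta\|\le3/4\}$.

**Lemma 4.** *Let $1\le k\le n-1$.*

*(a) If $\Phi$ is smooth and convex with $\|\nabla\Phi\|\le L$ on $B$, then $\int\prod_{i\le k}\lambda_i(\nabla^2\Phi)\,d\varrho\le2^nL^k$.*

*(b) For every $\eta>0$, $\int_U\prod_{i\le k}\lambda_i(G_\eta)\,d\varrho\gtrsim\eta^{-k}$.*

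*Proof.* (a) The map $\theta\mapsto\theta+\nabla\Phi(\theta)/L$ is the gradient of a strictly convex function, so it is injective. It sends $B$ into $2B$. Its Jacobian determinant is at least $L^{-k}\prod_{i\le k}\lambda_i(\nabla^2\Phi)$. Integrate over $B$.

(b) Since $G_\eta\succeq I$, we may assume $\eta\le1/(16n\kappa)$. Write $\theta=(x,y)\in\mathbb R^k\times\mathbb R^{n-k}$, and fix $y$ with $1/(16\kappa)\le\|y\|\le1/(8\kappa)$. For $\|x\|=1/2$, Lemma 3 gives
$$x^\top\eta\nabla_x\varphi_\eta(\theta)\ge h(\theta)-2n\eta-\|y\|\ge\frac1{4\kappa}.$$
So for every $z\in\mathbb R^k$ with $\|z\|<1/(2\kappa)$, the function $\eta\varphi_\eta(x,y)-z^\top x$ attains its minimum over $\|x\|\le1/2$ in the interior. The image of that ball under $\eta\nabla_x\varphi_\eta$ therefore contains all such $z$, and
$$\int_{\|x\|\le1/2}\det\big(\eta\nabla_x^2\varphi_\eta\big)\,dx\gtrsim1.$$
By interlacing, the integrand is at most $\eta^k\prod_{i\le k}\lambda_i(G_\eta)$. Integrating over $y$ proves the claim on the annulus $1/(16\kappa)\le\|\theta\|\le3/4$. Polar coordinates and the third line of (5) transfer it to $U$. ∎

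## 5. Analysis of Regret and Inference

We begin with two facts about eigenvalues. A random positive semidefinite matrix $S$ satisfies
$$\mathbb E\lambda_i(S)\le n\,\lambda_i(\mathbb ES),\tag{6}$$
because $\lambda_i(S)$ is at most the trace of $S$ on the span of the last $n-i+1$ eigenvectors of $\mathbb ES$. In particular, $\mathcal I_k\le n\bar{\mathcal I}_k$.

Next, for any point $b$, put $S(b):=\sum_{t\le T}(a_t-b)(a_t-b)^\top$. Since $V_T\preceq I+2S(b)+2Tbb^\top$,
$$\lambda_{i+1}(V_T)\le1+2\lambda_i(S(b)).\tag{7}$$
If $b$ is deterministic, the same inequality relates $\mathbb E_\theta V_T$ and $\mathbb E_\theta S(b)$.

**Theorem 5.** *Let $H_\eta:=\sum_{j=1}^Jj\,G_{2^j\eta}$. For every $\theta\in B$ and $i\le n-1$, Algorithm 1 satisfies*
$$\mathbb E_\theta\mathscr R_\theta(T)\lesssim\frac1\eta+T\eta,\qquad\mathbb E_\theta\lambda_{i+1}(V_T)\lesssim\lambda_i(H_\eta(\theta))\lesssim\log^2(2/\eta)\,\lambda_i(G_\eta(\theta)).$$
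*Moreover, $\mathcal I_k\lesssim1/\eta$ and $\bar{\mathcal I}_k\lesssim1/\eta+T\eta$ for all $k$.*

The proof shows that true gaps exceed estimated gaps by at most a random factor with bounded moments. Step 4 of the algorithm keeps this factor under control after a bad estimate.

*Proof.* If the horizon ends early, imagine that all stages are completed. This only enlarges the sums bounded below.

*Step 1: Failures.* Say that stage $j$ fails if $e:=\tilde\theta_j-\theta$ has $N_j(e)>1/128$. Let $W$ be the sum of $(a-b_j)(a-b_j)^\top$ over the pairs played in that stage. Then $W\succeq C_0j\sum_a\mu_j(a)x_ax_a^\top$, and so
$$N_j(e)\le\max_a|e^\top x_a|\le\sqrt{n/(C_0j)}\,\|e\|_W.$$
Given the past, each coordinate of $W^{1/2}e$ is subgaussian with variance proxy $2\sigma^2$. Thus $\mathbb P(\|e\|_W^2>x)\le2ne^{-x/(4n\sigma^2)}$. Choose $C_0$ so that stage $j$ fails with probability at most $54^{-j}$.

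Let $f$ be the largest index of a failed stage, with $f=0$ if there is none. Put $Z:=2\cdot3^f$. Then $\mathbb E_\theta Z^3\le8\sum_{j\ge0}2^{-j}=16$.

*Step 2: True and estimated gaps.* Step 4 of the algorithm and Lemma 2 always give $g_{j-1}\ge\frac7{16}g_j\ge g_j/3$. Hence $N_{j-1}\le3N_j$.

We claim that $N_j(\theta-\hat\theta_j)\le1/32$ for all $j\ge f$. This holds for $j=J$ because $\eta_J\ge32$. If it holds at some $j>f$, then stage $j$ succeeds and $N_j(\tilde\theta_j-\hat\theta_j)\le1/32+1/128$. The estimate is therefore accepted, and $N_{j-1}(\theta-\hat\theta_{j-1})\le3/128$. The claim follows by induction.

Lemma 2 now gives $r_\theta+\eta_j\le\frac54g_j$ for $j\ge f$. For $j<f$, it gives $r_\theta+\eta_j\le\frac54g_f\le\frac54\,3^{f-j}g_j$. Therefore
$$r_\theta(a)+\eta_j\le Z\,g_j(a)\qquad\text{for all }a\in\mathcal A,\ 0\le j\le J.\tag{8}$$

*Step 3: Regret.* By (8), the regret of a pair $(a,b_j)$ is at most $2Zg_j(a)$. It is also at most $4$, which bounds the cost of rounding. So stage $j$ costs at most $2ZC_0j/\eta_j+4n^2$. Summing over $j$ and using (8) with $j=0$,
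$$\mathscr R_\theta(T)\le CZ/\eta+T\,r_\theta(b_0),\qquad r_\theta(b_0)\le Z\eta.\tag{9}$$

*Step 4: Inference.* Let $b$ be either $b_0$ or $a^\star(\theta)$, so that $r_\theta(b)\le Z\eta$. If $a'$ is either member of a pair $(a,b_j)$, then (8) gives
$$|v^\top(a'-b)|\le3Z\,g_j(a)\,N_{\theta,\eta_j}(v).$$
Stage $j$ therefore contributes at most $18Z^2C_0j\,N_{\theta,\eta_j}(v)^2+8n^2\|v\|^2$ to $v^\top S(b)v$. The final rounds contribute nothing if $b=b_0$. They contribute at most $4TZ^2\eta^2N_{\theta,\eta}(v)^2$ if $b=a^\star(\theta)$. By Lemma 3 and (5),
$$\mathbb E_\theta S(b_0)\lesssim H_\eta(\theta),\qquad\mathbb E_\theta S(a^\star(\theta))\lesssim(1+T\eta^2)H_\eta(\theta),\qquad H_\eta\lesssim J^2G_\eta.$$
The pointwise claims follow from (6) and (7).

Finally, $H_\eta$ is the Hessian of the convex function $\sum_{j\le J}j\,(\|\theta\|^2/2+\varphi_{\eta_j}(\theta))$. By (4), its gradient on $B$ has norm at most $J^2+2/\eta\lesssim1/\eta$. Lemma 4(a) gives the bounds on $\mathcal I_k$ and $\bar{\mathcal I}_k$. ∎

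## 6. A Universal Upper-Bound on Inference

Near a flat piece of the boundary, a policy can learn a great deal at little cost. The next result shows that this happens for few parameters.

**Theorem 6.** *If $1\le R\le T$, every policy in $\Pi(R)$ satisfies $\bar{\mathcal I}_k\lesssim R\log(2T/R)$.*

*Proof.* Put $\eta=R/T$ and $\eta_j=2^j\eta$. Say that an action $a$ has class $j$ if $\eta_j\le r_\theta(a)+\eta<2\eta_j$. Only the classes $0\le j\le J':=\lfloor\log_2(1+2/\eta)\rfloor$ occur.

Since $\mathbb E_\theta\sum_t(r_\theta(a_t)+\eta)\le2R$, class $j$ is played at most $2R/\eta_j$ times in expectation. Its members satisfy $|v^\top(a-a^\star(\theta))|\le4\eta_jN_{\theta,\eta_j}(v)$. Lemma 3 gives
$$I+\mathbb E_\theta S(a^\star(\theta))\lesssim I+R\sum_{j=0}^{J'}\eta_jQ_{\eta_j}(\theta).$$
By (4), the right side is the Hessian of a convex function whose gradient on $B$ has norm at most $1+R(J'+1)$. Apply (7) and Lemma 4(a). ∎

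## 7. A Universal Lower-Bound on Inference

The poorly explored direction of $V_T$ is random, so a change of measure to one fixed alternative does not suffice. We instead shift the parameter by a vector that depends on the whole history, and we average over the parameter. This is a version of the argument of Ziv and Zakai (1969) with a data-dependent shift.

A *history* $\omega$ consists of the rewards and the internal randomness of the policy. It determines all actions.

**Lemma 7.** *Let $X,X'\subset B$ be measurable. Let $w=w(\omega)$ be a measurable vector defined on a measurable set $\Omega$ of histories. Suppose that for all $\omega\in\Omega$ and $\theta\in X$,*
$$\|w\|_{V_T}\le1,\qquad\theta\pm w\in X',\qquad D_\theta(w)\ge2\eta.$$
*Then*
$$\Big(\int_X\mathbb P_\theta(\Omega)\,d\theta\Big)^2\le\frac{2e^\beta\operatorname{vol}(X')}{\eta T}\int_{X'}\mathbb E_\theta\mathscr R_\theta(T)\,d\theta.$$

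*Proof.* The history has density $L_\theta(\omega)=\prod_tp(Y_t-\theta^\top a_t)$ with respect to a measure that does not depend on $\theta$. Put $L_\pm:=L_{\theta\pm w(\omega)}(\omega)$. Assumption 2 gives $p(x+s)p(x-s)\ge e^{-\beta s^2}p(x)^2$. Hence, on $\Omega$,
$$L_\theta^2\le e^\beta L_+L_-\le e^\beta\min(L_+,L_-)\,(L_++L_-).$$
Write $\iint$ for integration over $X\times\Omega$. For each fixed $\omega$, the substitution $\theta'=\theta\pm w(\omega)$ preserves Lebesgue measure. Therefore $\iint(L_++L_-)\le2\operatorname{vol}(X')$. By (3) and the same substitution,
$$2\eta\iint\min(L_+,L_-)\le\sum_\pm\iint L_\pm\,r_{\theta\pm w}(\bar a)\le\frac2T\int_{X'}\mathbb E_\theta\mathscr R_\theta(T)\,d\theta.$$
Apply Cauchy–Schwarz to $\iint L_\theta$. ∎

Define the *cell* of a parameter $\xi$ by
$$X_\eta(\xi):=\{\theta:\|\theta-\xi\|_{G_\eta(\xi)}\le1/(64n)\}.$$
On the cell, $\|\theta-\xi\|\le1/128$ and, by Lemma 3, $N_{\xi,\eta}(\theta-\xi)\le1/16$. So $G_\eta(\theta)\asymp G_\eta(\xi)$ there.

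**Theorem 8.** *For every policy in $\Pi(R)$, every $\eta>0$ and every $\xi$ with $\|\xi\|\le3/4$,*
$$\frac1{\operatorname{vol}X_\eta(\xi)}\int_{X_\eta(\xi)}\mathbb P_\theta\big\{V_T\succeq c\,G_\eta(\theta)\big\}\,d\theta\ \ge\ 1-C\sqrt{\frac R{\eta T}}.$$

*Proof.* Let $\Omega$ be the set of histories for which some $w$ has $N_{\xi,\eta}(w)=2$ and $\|w\|_{V_T}\le1/8$. Take the lexicographically least such $w$. Outside $\Omega$, we have $N_{\xi,\eta}(v)\le16\|v\|_{V_T}$ for all $v$. Since also $V_T\succeq I$, Lemma 3 gives $V_T\gtrsim G_\eta(\xi)$ there.

For $\omega\in\Omega$ and $\theta\in X:=X_\eta(\xi)$, Lemma 2 gives $N_{\theta,\eta}(w)\ge8/5$. Thus $D_\theta(w)\ge2\eta$ by (2). Moreover, $\|w\|\le1/8$ and $\|w\|_{G_\eta(\xi)}\lesssim1$. So $\theta\pm w$ lies in
$$X':=\{\theta':\|\theta'-\xi\|\le1/7,\ \|\theta'-\xi\|_{G_\eta(\xi)}\le C\}\subset B,$$
and $\operatorname{vol}(X')\lesssim\operatorname{vol}(X)$. Apply Lemma 7. ∎

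Exploitation supplies one further large eigenvalue, which shifts the indices by one.

**Corollary 9.** *Let $\sqrt T\le R\le T$ and $\eta=R/T$. There is a constant $M\ge1$ with the following property. For every policy in $\Pi(R)$ and every $\xi\in U$, at least half of $X_{M\eta}(\xi)$, by volume, satisfies*
$$\mathbb E_\theta\lambda_{i+1}(V_T)\gtrsim\lambda_i(G_\eta(\xi)),\qquad i=1,\dots,n-1.\tag{10}$$
*Consequently, for fixed exponents $q_i\ge0$, and with a constant that also depends on them,*
$$\int_B\prod_{i<n}\big(\mathbb E_\theta\lambda_{i+1}(V_T)\big)^{q_i}d\varrho\ \gtrsim\ \int_U\prod_{i<n}\lambda_i(G_\eta)^{q_i}\,d\varrho.\tag{11}$$

*Proof.* Put $\eta'=M\eta$ and $G=G_{\eta'}(\theta)$. Consider the event
$$\{V_T\succeq cG,\ \ r_\theta(\bar a)\le\eta'\}.$$
By Theorem 8 and Markov's inequality, its probability averages at least $3/4$ over $X_{\eta'}(\xi)$ when $M$ is large. It therefore has probability at least $1/2$ on half of the cell. By (5), $G\asymp G_\eta(\xi)$ on the cell. It suffices to show that $\lambda_{i+1}(V_T)\gtrsim\lambda:=\lambda_i(G)$ on this event.

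Since $V_T\succeq I$, we may assume that $\lambda$ exceeds a large constant. By (4), we then have $\eta'\le1/(16\kappa)$. As $\|\theta\|\ge1/8$, it follows that $\theta^\top\bar a\ge1/(16\kappa)$.

Let $E$ be the span of the top $i$ eigenvectors of $G$. Since $\|\theta\|_G\lesssim1$, we have $\theta\notin E$. Take $v=e+t\theta$ with $e\in E$.

- If $|t|\ge32\kappa\|e\|$, then $|v^\top\bar a|\ge|t|/(32\kappa)\gtrsim\|v\|$. Since $V_T\succeq T\bar a\bar a^\top$ and $\lambda\le1+\eta^{-2}\le2T$, we get $\|v\|_{V_T}^2\gtrsim\lambda\|v\|^2$.
- Otherwise, $\|v\|_{V_T}\gtrsim\|v\|_G\ge\sqrt\lambda\,\|e\|-C|t|\gtrsim\sqrt\lambda\,\|v\|$.

The Courant–Fischer theorem, applied to $E+\mathbb R\theta$, proves (10).

By (10), the right integrand of (11) at $\xi$ is at most a constant times the average of the left integrand over $X_{\eta'}(\xi)$. For fixed $\theta$, every $\xi$ whose cell contains $\theta$ lies in a bounded dilate of $X_{\eta'}(\theta)$, and its cell has comparable volume. Therefore
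$$\int_U\frac{\mathbf 1\{\theta\in X_{\eta'}(\xi)\}}{\operatorname{vol}X_{\eta'}(\xi)}\,d\xi\lesssim1,$$
and Fubini's theorem gives (11). ∎

The corollary uses the regret bound only at parameters of norm at least $1/10$. The lower bound is therefore not caused by parameters near zero.

*Proof of Theorem 1.* The lower bound in (a) follows from (11) and Lemma 4(b). The upper bound follows from Theorem 6 and (6).

For (b), Theorem 5 bounds the regret by $C_1(1/\eta+T\eta)$ for some $C_1\ge1$. Take $\eta=R/(4C_1T)$. If $R\ge4C_1\sqrt T$, the regret is at most $R/2$ and $\mathcal I_k\lesssim T/R$.

For the second policy, let $\mu$ be a G-optimal design on $\mathcal A$. Its moment matrix dominates $I/(n\kappa^2)$, because $K\supset\kappa^{-1}B$. Play each support point $\lfloor R\mu(a)/4\rfloor$ times, and then run the first policy. This adds at most $R/2$ to the regret and gives $\lambda_n(V_T)\ge\max\{1,cR-n^2\}\gtrsim R$. ∎

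### 7.1 The Expected Design Matrix

The matrix $\mathbb E_\theta V_T$ also records how the actions vary from run to run. For this matrix, the lower bound does not weaken as $R$ grows. The proof combines the Cramér–Rao inequality with a degree argument, and it needs only finite Fisher information, as in Güçlü and Bose (2024).

**Theorem 10.** *In place of Assumption 2, suppose that the noise is i.i.d. with an absolutely continuous density $p$ and $\mathscr I_\varepsilon:=\mathbb E(p'/p)^2<\infty$. Every policy in $\Pi(T/(8\kappa^2))$ satisfies $\bar{\mathcal I}_k\ge c(n,\kappa)\sqrt{T/\mathscr I_\varepsilon}$ for all $k$.*

*Proof.* Fix a subspace $E$ of dimension $k+1$ and work inside it. For $\theta\in E$, let $F(\theta)$ be the projection of $\mathbb E_\theta\bar a$ onto $E$. Let $W(\theta)$ be the compression of $\mathbb E_\theta V_T$ to $E$.

The score $s=-\sum_t(p'/p)(\varepsilon_t)\,a_t$ is a sum of martingale differences, so $\mathbb E_\theta ss^\top\preceq\mathscr I_\varepsilon\,\mathbb E_\theta V_T$. The likelihood is absolutely continuous along lines in $\theta$. By Fubini's theorem, $F$ is Lipschitz, and its derivative $F'$ is almost everywhere the compression of $\mathbb E_\theta[\bar as^\top]$ to $E$.

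On the annulus $A_E:=\{\theta\in E:1/(4\kappa)\le\|\theta\|\le1\}$, the regret bound gives $\theta^\top F\ge\|\theta\|/(2\kappa)$. In particular, $1/(2\kappa)\le\|F\|\le1$. Put
$$u:=F/\|F\|,\qquad\Psi(\theta):=(\theta^\top u)\,u,$$
and extend $\Psi$ to the inner ball by positive homogeneity. Then $\|\Psi(\theta)\|\le\|\theta\|$.

On the unit sphere, $\theta^\top\Psi>0$ and $\|\Psi\|\ge1/(2\kappa)$. So $\Psi$ has degree one about every point of norm below $1/(2\kappa)$. It follows that $\Psi(A_E)$ contains $\{y:1/(4\kappa)<\|y\|<1/(2\kappa)\}$. The area formula gives
$$\int_{A_E}|\det\Psi'|\gtrsim1.$$

Let the subscript $\perp$ denote compression to $u^\perp\cap E$. The component of $\Psi'v$ orthogonal to $u$ is $(\theta^\top u)\,u'v$. Its component along $u$ is $u^\top v+\theta^\top u'v$. Row reduction yields
$$|\det\Psi'|=(\theta^\top u/\|F\|)^k\,|\det F'_\perp|\lesssim|\det F'_\perp|.$$
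The joint second-moment matrix of $(\bar a,s)$ is positive semidefinite, and $T\bar a\bar a^\top\preceq V_T$. Hence
$$|\det F'_\perp|\le(\mathscr I_\varepsilon/T)^{k/2}\det W_\perp.$$
Since $W\succeq TFF^\top$, the Schur complement of $W_\perp$ in $W$ is at least $T\|F\|^2$. Together with interlacing, this gives
$$T\|F\|^2\det W_\perp\le\det W\le(T+1)\prod_{i=2}^{k+1}\lambda_i(\mathbb E_\theta V_T).$$
Thus the integral of the last product over $A_E$ is $\gtrsim(T/\mathscr I_\varepsilon)^{k/2}$. Averaging Lebesgue measure on $A_E$ over a uniformly random $E$ gives a measure with bounded density on $B$, which completes the proof. ∎

Under Assumption 2, Algorithm 1 with $\eta=T^{-1/2}$ attains the order $\sqrt T$ on every body.

### 7.2 Bayesian Regret

Güçlü and Bose state their product law for the Bayesian regret, which here is $\mathscr B:=\int\mathbb E_\theta\mathscr R_\theta(T)\,d\varrho$. That version does depend on curvature. Its universal replacement has a different exponent.

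**Theorem 11.** *Every policy satisfies $\mathscr B\,\mathcal I_1^2\gtrsim T$. If $K$ is a polytope and $T^{-1/3}\le\eta\le1$, then Algorithm 1 has $\mathscr B\le C_KT\eta^2$ and $\mathcal I_1\lesssim1/\eta$, where $C_K$ also depends on $K$.*

*Proof.* Put $\delta=c_1/\mathcal I_1\le c_1$, with $c_1$ small. The first round alone gives $\mathscr B\ge\int h\,d\varrho\gtrsim1$. We may therefore assume $\delta\ge T^{-1/2}$.

For $\xi\in U$, define $2\eta_\xi:=\max_{\|v\|\le16\delta}D_\xi(v)\le32\delta$, and let $v_0$ attain the maximum. Suppose $\eta_\xi>0$. By (2), $N_{\xi,\eta_\xi}(v_0)=1$ and $N_{\xi,\eta_\xi}(v)\le\|v\|/(16\delta)$ for all $v$. Let $X$ be the Euclidean ball of radius $\delta$ around $\xi$. For a small constant $c_2$, let
$$\Omega:=\{\xi^\top\bar a\ge1/(8\kappa),\ \ \lambda_2(V_T)\le c_2\delta^{-2}\}.$$

On $\Omega$, we have $\xi^\top V_T\xi\ge T/(64\kappa^2)$, $\lambda_2(V_T)\le c_2T$ and $\lambda_1(V_T)\le2T$. So the top unit eigenvector $u$ satisfies $|u^\top\xi|\gtrsim1$. Choose $w=3v_0+t\xi$ orthogonal to $u$. Then $|t|\lesssim\delta$ and $\|w\|\lesssim\delta$. For small $c_2$ and $c_1$, it follows that $\|w\|_{V_T}\le1$ and $N_{\xi,\eta_\xi}(w)\ge3-|t|\ge2$. By Lemma 2 and (2), Lemma 7 applies with $X'$ the ball of radius $C\delta$ around $\xi$.

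For $\theta\in X$, Markov's inequality gives
$$1-\mathbb P_\theta(\Omega)\lesssim\mathbb E_\theta\mathscr R_\theta(T)/T+\delta^2\,\mathbb E_\theta\lambda_2(V_T).$$
If $\mathbb P_\theta(\Omega)$ averages at least $1/2$ over $X$, use Lemma 7. Otherwise, use this last inequality and $\eta_\xi\le16\delta$. In both cases,
$$\eta_\xi\lesssim\frac1{\operatorname{vol}X'}\int_{X'}\Big(\frac{\mathbb E_\theta\mathscr R_\theta(T)}T+\delta^3\,\mathbb E_\theta\lambda_2(V_T)\Big)d\theta.$$
Integrating over $\xi$ gives $\int_U\eta_\xi\,d\xi\lesssim\mathscr B/T+c_1\delta^2$.

For a bound in the other direction, fix a nonzero smooth radial function $0\le\psi\le1$ supported in $U$. With $e_1,\dots,e_n$ the coordinate vectors,
$$2n\int_U\eta_\xi\,d\xi\ge\int\psi(\xi)\sum_iD_\xi(\delta e_i)\,d\xi=\delta^2\int h\,\Delta\psi+O(\delta^4),$$
where $\Delta$ is the Laplacian. Since $\Delta\psi$ is radial, we may replace $h$ by its spherical mean $\bar h\|\xi\|$, where $\bar h\ge1/\kappa$. Then $\int h\,\Delta\psi=\bar h\,(n-1)\int\psi/\|\xi\|\gtrsim1$. For small $c_1$, the two bounds give $\mathscr B\gtrsim T\delta^2$.

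Now let $K$ be a polytope. Let $\gamma(\theta)$ be the least value of $|\theta^\top(a-b)|$ over distinct vertices $a,b$, so that $\varrho\{\gamma\le x\}\le C_Kx$. Since $b_0$ is a vertex, $r_\theta(b_0)$ is either zero or at least $\gamma(\theta)$. By (9) and $\mathbb E_\theta Z^3\le16$,
$$\mathbb E_\theta r_\theta(b_0)\le16\,\eta\min\{1,(\eta/\gamma(\theta))^2\}.$$
Integrating (9) gives $\mathscr B\lesssim1/\eta+C_KT\eta^2$, and $1/\eta\le T\eta^2$. The bound on $\mathcal I_1$ is part of Theorem 5. ∎

## 8. When Is Low-Cost Control Real?

We now return to the minimum eigenvalue. Let
$$\mathcal L(T,R):=\inf_{\Pi(R)}\int\mathbb E_\theta\lambda_{\min}(V_T)\,d\varrho.$$
For $n=2$, Theorem 1 gives $\mathcal L\asymp T/R$ on every body. In higher dimensions there is a dichotomy.

By Alexandrov's theorem, the convex function $h$ has a second-order Taylor expansion at almost every $\theta$. At such points, $D_\theta(v)=v^\top\nabla^2h(\theta)v+o(\|v\|^2)$. By homogeneity, $\theta$ lies in the kernel of this Hessian.

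**Theorem 12.** *Let $n\ge3$ and fix $\mathcal A$. Let $T\to\infty$ with $R\ge C\sqrt T$ and $R/T\to0$. If $\nabla^2h$ has rank $n-1$ on a set of positive measure, then $\mathcal L(T,R)=\Theta(T/R)$. Otherwise, $\mathcal L(T,R)=o(T/R)$.*

*Proof.* Theorem 1(b) gives $\mathcal L\lesssim T/R$ in both cases.

At a point of rank $n-1$, we have $D_\theta(v)\ge c_\theta\|v\|^2$ for all small $v\perp\theta$, with $c_\theta>0$. By (2) and Lemma 3, $\liminf_{\eta\to0}\eta\,\lambda_{n-1}(G_\eta(\theta))>0$. The rank is constant along rays, so in the first case such points have positive measure in $U$. Fatou's lemma and (11) give the lower bound.

In the second case, the kernel of $\nabla^2h(\theta)$ has dimension at least two for almost every $\theta$. For $v$ in this kernel, $D_\theta(tv)=o(t^2)$. By (2) and Lemma 3, the function $\chi(s):=s\|v\|^2_{G_s(\theta)}$ tends to zero as $s\to0$. By (4), it is then bounded on $(0,64]$. Dominated convergence gives
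$$\eta\,\|v\|^2_{H_\eta(\theta)}=\sum_{j=1}^Jj\,2^{-j}\chi(2^j\eta)\longrightarrow0\qquad\text{as }\eta\to0.$$
Hence $\eta\,\lambda_{n-1}(H_\eta)\to0$ almost everywhere. By Lemma 4(a), these functions are bounded in $L^{n-1}(\varrho)$. Since $n-1\ge2$, they are uniformly integrable, and their integrals tend to zero. Apply Theorem 5. ∎

The rank condition says exactly that $K$ has positive affine surface area (Schneider, 2014, Section 10.5). It fails for polytopes and cylinders. It also fails for most convex bodies in the sense of Baire category, although most are strictly convex with a $C^1$ boundary (Zamfirescu, 1980). On all these sets, good control with a small minimum eigenvalue persists as $T\to\infty$.

### 8.1 The Cube

Let $K=n^{-1/2}[-1,1]^n$. Then $D_\theta(v)=2n^{-1/2}\sum_i(|v_i|-|\theta_i|)_+$. By (2) and Lemma 3, for $\eta\le1$ and $\theta\in B$,
$$G_\eta(\theta)\asymp\operatorname{diag}\big((|\theta_i|+\eta)^{-2}\big).$$
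This example shows that two features of Theorem 1 are necessary.

*The exponent.* The quantity $\mathcal I_k$ is the $L^k(\varrho)$ norm of a geometric mean of $k$ expected eigenvalues. For $s>k/2$, the $L^s$ norm of $\prod_{i\le k}\lambda_i(G_\eta)^{1/k}$ is of order $\eta^{k/s-2}$, both on $B$ and on $U$. Take $R\asymp\sqrt T$. For $s<k$, Theorem 5 shows that the lower bound of Theorem 1 fails in $L^s$. For $s>k$, (11) shows that the upper bound fails. So $s=k$ is the only exponent with a universal law.

*The logarithm.* Take $\eta=cR/T$, with $R/\sqrt T$ above a large constant. The stages of Algorithm 1 last $O(\eta^{-2})$ rounds, which is at most $T/4$. After them, play each vertex $b^i$ obtained by flipping coordinate $i$ of $b_0$ for $\lfloor\eta T/(4n\,g_0(b^i))\rfloor$ rounds. Then play $b_0$ in the remaining rounds, of which there are at least $T/2$.

By (8), this adds at most $Z\eta T$ to the regret, so the policy lies in $\Pi(R)$ for small $c$. If no stage fails, Lemma 2 gives $g_0(b^i)\lesssim|\theta_i|+\eta$. The vertex $b_0$ and any $n-1$ of its neighbors form a basis. Hence
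$$\mathbb E_\theta\lambda_{i+1}(V_T)\gtrsim R/(x_i+\eta),\qquad i\le n-1,$$
where $x_i$ is the $i$-th smallest of the $|\theta_j|$. Integration gives $\mathcal I_k\gtrsim R\log(2T/R)$.

### 8.2 The $L^p$ Balls

Let $K$ be the planar $L^p$ unit ball scaled by $2^{-1/2}$, so that $\kappa=2$ works for all $p$. Then $h=2^{-1/2}\|\cdot\|_q$, where $q=p/(p-1)$.

Güçlü and Bose experiment along the diagonal. At $\theta=(1/2,1/2)$, uniformly in $p\ge2$ and $0<t\le1/4$, we have $D_\theta((t,-t))\asymp t^2/p$. Thus
$$\lambda_1(G_\eta(\theta))\asymp1+\frac1{p\eta}.$$
For $R\asymp\sqrt T$, Algorithm 1 has $\mathbb E_\theta\lambda_{\min}(V_T)\lesssim\log^2T+\sqrt T/p$. By (10), every policy in $\Pi(R)$ needs order $\sqrt T/p$ on half of the surrounding cell. The period in which little inference is required therefore lasts until $T$ is of order $p^2$, up to logarithms.

On the axis $\theta=(1/2,0)$, for fixed $p\in(1,\infty)$ and small $t$, the difference $D_\theta((0,t))$ is of order $t^q$. The same two bounds then give the rate $T^{1-1/p}$. For $p<2$, this stays polynomially below $\sqrt T$.

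## 9. Conclusions and Future Work

A policy with worst-case regret $R$ must collect, locally, the information described by the Hessian of the log-Laplace transform of the action set at scale $R/T$. Up to logarithms, this information also suffices. Products of the eigenvalues of that Hessian integrate to volumes, so the resulting regret–inference law is the same on all convex bodies around the origin. The minimum eigenvalue and the Bayesian regret are sensitive to curvature, in the ways described by Theorems 11 and 12.

Several questions remain. The pointwise upper and lower bounds differ by a factor $\log^2(2T/R)$, although their averages match. We have not optimized the dependence on $n$ and $\kappa$, and Algorithm 1 is not designed for computational efficiency. It would also be interesting to know whether a similar volume law governs adaptive linear-quadratic control, where Ziemann and Sandberg (2021) relate regret to Fisher information.
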